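# A short convergence analysis of the modified Newton-HSS method for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-HSS method of Wu and Chen solves nonlinear systems by a two-step Newton iteration, with the Hermitian and skew-Hermitian splitting (HSS) method as inner solver. In this paper, a short self-contained proof of its local convergence theorem is given. As in the original theorem, the Jacobian matrix is positive definite and satisfies a Lipschitz condition at the solution, and the HSS iteration matrix there has norm less than one. When all inner iteration counts are sufficiently large, which is the case covered by the published argument, the proof consists of two applications of one linear identity. One further lemma, for the Euclidean norm, admits arbitrary positive counts. This gives the theorem as stated, with a rate bound at least as good and with no lower bound on the counts. Short proofs are also given for the global theorem, under its sufficient decrease and limit point conditions, and for the semilocal theorem, under its Kantorovich-type conditions with a necessary correction to the radius.

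**Keywords** Hermitian and skew-Hermitian splitting · Modified Newton-HSS method · Nonlinear equations · Inexact Newton methods · Convergence analysis

## 1 Introduction

We are concerned with the iterative solution of

$$F(x)=0, \tag{1}$$

where $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ has a large, sparse Jacobian matrix whose Hermitian part is positive definite. For such problems the Newton equation is usually solved only approximately, by an inner linear iteration; see [1–3].

The HSS iteration of Bai, Golub and Ng [4] is designed for matrices of this type. Bai and Guo [5] used it as the inner solver of Newton's method and proved local convergence in an explicit ball. Guo and Duff [6] studied semilocal and global convergence. Wu and Chen [7] replaced the outer iteration by the two-step scheme of [8], and called the result the modified Newton-HSS (MN-HSS) method. Li and Guo [9, 10] later treated more than two steps and Hölder conditions, and Argyros, George and Magreñán [11] corrected the semilocal theorem of [6].

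Our main subject is the local convergence theorem [7, Theorem 3.1]. Its published proof uses four preliminary estimates, a perturbation bound imported from [5], and a separate chain of inequalities for each half-step. The theorem restricts only the lower limit $u$ of the inner iteration counts, but that proof uses that *every* count is at least $u$.

Our proof starts from the fact that an HSS sweep multiplies the error by the iteration matrix. Applied at the solution, this gives the perturbation bound (Lemma 3.1). Applied at the current iterate, it gives a single estimate for both half-steps (Lemma 3.2). These two short lemmas replace the whole published argument, including its imported part. Lemma 3.3 then treats the counts below $u$, which that argument leaves out, and shows that the condition on $u$ is unnecessary.

Several ingredients are known. Writing the error of a Newton-iterative method through powers of the inner iteration matrix is classical, as is the resulting type of asymptotic rate in an unspecified neighborhood [1, §10.3], [3]. The bound in Lemma 3.1 is due to Bai and Guo [5]. We have not found Lemma 3.3 in the literature.

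Section 2 recalls the method, and Section 3 proves the local theorem. Section 4 treats the semilocal theorem, whose printed statement needs a correction. Section 5 treats the global theorem, and Section 6 concludes.

## 2 The modified Newton-HSS method

We use the Euclidean norm and the induced matrix norm. The open ball with center $x$ and radius $r$ is $\mathbb N(x,r)$.

**The HSS iteration method** Fix $\alpha>0$, and let $A$ have Hermitian part $H$ and skew-Hermitian part $S$. One *sweep* $z\mapsto z^+$ for the system $Az=f$ is

$$(\alpha I+H)z'=(\alpha I-S)z+f,\qquad (\alpha I+S)z^+=(\alpha I-H)z'+f. \tag{2}$$

Eliminating $z'$ gives $Bz^+=Cz+f$, where

$$B=\frac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad C=\frac1{2\alpha}(\alpha I-H)(\alpha I-S),\qquad B-C=A.$$

Suppose that $A$ and $B$ are invertible, and put $T=B^{-1}C$. Then $B^{-1}=(I-T)A^{-1}$, and

$$Bz^+=Cz+f\quad\Longrightarrow\quad z^+-A^{-1}f=T\,(z-A^{-1}f). \tag{3}$$

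The matrices associated with $F'(x)$ are written $H(x)$, $S(x)$, $B(x)$ and $T(x)$.

**The modified Newton-HSS iteration method** Let $\Phi_\nu(x,w)=w+d$, where $d$ results from $\nu$ sweeps for $F'(x)d=-F(w)$, started at zero.

**Algorithm 2.1** MN-HSS [7]

1. Choose $x_0$ and two sequences $\{l_k\}$, $\{m_k\}$ of positive integers.
2. For $k=0,1,\dots$, set $y_k=\Phi_{l_k}(x_k,x_k)$ and $x_{k+1}=\Phi_{m_k}(x_k,y_k)$.

In [7] the counts are chosen so that, for some $\eta_k,\tilde\eta_k\in[0,1)$,

$$\begin{aligned}\|F(x_k)+F'(x_k)(y_k-x_k)\|&\le\eta_k\|F(x_k)\|,\\ \|F(y_k)+F'(x_k)(x_{k+1}-y_k)\|&\le\tilde\eta_k\|F(y_k)\|.\end{aligned} \tag{4}$$

These tests are needed only in Sections 4 and 5.

Adding $w$ to the inner iterates turns them into sweeps for $F'(x)z=F'(x)w-F(w)$, started at $w$. Hence (3) gives

$$\Phi_\nu(x,w)=T(x)^\nu w+\bigl(I-T(x)^\nu\bigr)\bigl(w-F'(x)^{-1}F(w)\bigr). \tag{5}$$

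## 3 Local convergence theorem

Let $F$ be G-differentiable on $\mathbb N(x_*,r)\subset\mathbb D$, with $F(x_*)=0$ and $A=F'(x_*)$ positive definite. In this section $H,S,B,C,T$ belong to $A$. The following hypotheses are taken from [7].

**Assumption 3.1**

(A1) *$\max\{\|H\|,\|S\|\}\le\beta$ and $\|A^{-1}\|\le\gamma$.*

(A2) *There are $L_h,L_s\ge0$, with $L=L_h+L_s>0$, such that for $x\in\mathbb N(x_*,r)$*

$$\|H(x)-H\|\le L_h\|x-x_*\|,\qquad \|S(x)-S\|\le L_s\|x-x_*\|.$$

(A3) *$\theta=\|T\|\in(0,1)$ and $0<\tau<(1-\theta)/\theta$, so that $q=(1+\tau)\theta<1$.*

Put $l_*=\liminf l_k$, $m_*=\liminf m_k$ and $u=\min\{l_*,m_*\}$, with the convention $q^\infty=\theta^\infty=0$. The constants of [7] are

$$r_1=\frac{\alpha+\beta}{L}\left(\sqrt{1+\frac{2\alpha\tau\theta}{\gamma(2+\tau\theta)(\alpha+\beta)^2}}-1\right),\qquad r_2=\frac{1-2\beta\gamma q^u}{3\gamma L},$$

$$r_0=\min\{r_1,r_2\},\qquad g(t;\nu)=\frac{2\gamma(Lt+\beta q^\nu)}{1-\gamma Lt}.$$

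Theorem 3.1 of [7] assumes $r<r_0$ and $u>\lceil-\ln(2\beta\gamma)/\ln q\rceil$, which makes $r_2$ positive. It asserts that, for every $x_0\in\mathbb N(x_*,r)$, the iteration is well defined and converges to $x_*$, with $\limsup\|x_k-x_*\|^{1/k}\le g(r_0;u)^2$.

Replacing $F$ by $F/\alpha$ and $\alpha$ by $1$, and rescaling $\beta,\gamma,L$ accordingly, changes neither the iterates nor $\theta,r_1,r_2,g$. After a translation, we may therefore take

$$\alpha=1,\qquad x_*=0.$$

Set $\lambda=Lr$, $\kappa=\tau\theta/(2+\tau\theta)$ and $\Gamma=\gamma/(1-\kappa)$. Then $2\kappa/(1-\kappa)=\tau\theta$, and the condition $r\le r_1$ reads

$$\gamma\lambda\,(1+\beta+\lambda/2)\le\kappa. \tag{6}$$

Under (6), Banach's lemma and the mean value inequality give, for $\|X\|\le\lambda$ and $\|w\|<r$,

$$\|(A+X)^{-1}\|\le\frac{\gamma}{1-\gamma\|X\|}\le\Gamma,\qquad \|F(w)-Aw\|\le\frac L2\|w\|^2. \tag{7}$$

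**Lemma 3.1** *Assume (A1), (A3) and $r\le r_1$. Let $E$ be Hermitian and $K$ skew-Hermitian, with $\|E\|+\|K\|\le\lambda$, and let $\tilde B,\tilde C$ belong to $A+E+K$. Then $\tilde B$ is invertible and $\|\tilde B^{-1}\tilde C\|\le q$. In particular, under (A2), $\|T(x)\|\le q$ for $\|x\|<r$.*

*Proof* We have $2(\tilde B-B)=E(I+S)+(I+H)K+EK$, and a similar formula for $\tilde C-C$. Since $\|EK\|\le\lambda^2/4$, (6) bounds both $\|\tilde B-B\|$ and $\|\tilde C-C\|$ by $\kappa/(2\gamma)$.

If $\tilde Bz^+=\tilde Cz$, then $Bz^+=Cz+f$ with $f=(\tilde C-C)z-(\tilde B-B)z^+$. By (3),

$$\|z^+\|\le\theta\|z\|+2\gamma\|f\|\le(\theta+\kappa)\|z\|+\kappa\|z^+\|.$$

Taking $z=0$ shows that $\tilde B$ is injective. The same inequality then gives $\|\tilde B^{-1}\tilde C\|\le\frac{\theta+\kappa}{1-\kappa}\le\theta+\frac{2\kappa}{1-\kappa}=q$. □

**Lemma 3.2** *Let Assumption 3.1 hold with $r\le r_1$. If $\|w\|\le\|x\|=t<r$, $\nu\ge1$ and $p=\|T(x)\|$, then*

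$$\|\Phi_\nu(x,w)\|\le\left(p^\nu+(1+p^\nu)\frac{3\gamma Lt}{2(1-\gamma Lt)}\right)\|w\|\le g(t;\nu)\|w\|. \tag{8}$$

*Proof* By (A2) and (7),

$$\|F'(x)w-F(w)\|\le\|(F'(x)-A)w\|+\|Aw-F(w)\|\le\tfrac32Lt\|w\|.$$

The first inequality now follows from (5) and (7). Its factor is at most $(q^\nu+2\gamma Lt)/(1-\gamma Lt)$, and $2\beta\gamma\ge\|A\|\|A^{-1}\|\ge1$ gives the second. □

This already settles the case treated by the argument in [7].

**Corollary 3.1** *Let Assumption 3.1 hold with $r<r_0$, and let $l_k,m_k\ge u$ for all $k$. Then the iteration is well defined for $\|x_0\|<r$, and $\|x_{k+1}\|\le g(r;u)^2\|x_k\|$, where $g(r;u)<g(r_0;u)\le1$.*

*Proof* The function $g$ increases in $t$, decreases in $\nu$, and satisfies $g(r_2;u)=1$. Apply (8) with $x=x_k$, first to $w=x_k$ and then to $w=y_k$. □

Up to this point any induced norm would do. To obtain the theorem as stated, we must also show that half-steps with fewer than $u$ sweeps cannot leave the ball. Here we use the inner product, and in particular Ptolemy's inequality

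$$\|a\|\,\|b-c\|\le\|b\|\,\|a-c\|+\|c\|\,\|a-b\|\qquad(a,b,c\in\mathbb C^n).$$

**Lemma 3.3** *Under the assumptions of Lemma 3.2, $\|\Phi_\nu(x,w)\|\le q\|w\|$ for every $\nu\ge1$.*

*Proof* Put $E=H(x)-H$, $K=S(x)-S$, $\mu=\beta+\frac\lambda2+\frac14$ and $\omega=\theta+2\Gamma\mu\lambda$. Expanding the square, and using (6), we find

$$\mu^2\ge\beta^2+\tfrac12(\beta+\lambda),\qquad \omega+\tfrac32\Gamma\lambda\le q. \tag{9}$$

*Step 1: $H(x)$ is positive definite.* Let $h>0$ be the least eigenvalue of $H$, with unit eigenvector $v$. The matrix $T$ maps $(I-S)^{-1}v$ to $\frac{1-h}{1+h}(I+S)^{-1}v$, and the vectors $(I\pm S)^{-1}v$ have equal norms. Hence $2\kappa<\tau\theta<1-\theta\le 2h/(1+h)$. Also $1\le\gamma\|Av\|\le\gamma(1+\beta)(1+h)$. By (6), $\|E\|\le\lambda\le\kappa(1+h)<h$.

*Step 2: for $G=H$ and for $G=H(x)$,*

$$\|(I+G)^{-1}(G+S)\|\le\mu,\qquad \|(I+S(x))^{-1}\|\le\Gamma\mu. \tag{10}$$

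Since $0\le G\le(\beta+\lambda)I$, the Cauchy–Schwarz inequality and (9) give, for every $v$,

$$\|(G-S)v\|\le\beta\|v\|+\sqrt{(\beta+\lambda)\,v^*Gv}\le\mu\sqrt{\|v\|^2+2v^*Gv}\le\mu\|(I+G)v\|.$$

Taking adjoints proves the first bound. Next let $S(x)v=\mathrm isv$, with $\|v\|=1$ and $s$ real, so that $|s|\le\beta+\lambda$. By (7) and (9),

$$\Gamma^{-2}\le\|(A+K)v\|^2=\|Hv\|^2+s^2\le(1+s^2)\bigl(\beta^2+\tfrac12|s|\bigr)\le(1+s^2)\mu^2.$$

The second bound follows because $I+S(x)$ is normal.

*Step 3: $\|T(x)\|\le\omega$.* Let $T_1$ be the iteration matrix of $H(x)+S$. By Lemma 3.1, $\|T_1\|<1$. Choose a unit vector $z$ such that $z^+=T_1z$ has norm $\|T_1\|$. Let $z'$ be the intermediate vector of this sweep, and put $m=(z+z^+)/2$, $d=(z-z^+)/2$. Equations (2), for $H(x)+S$ and $f=0$, give

$$z'=m-Sd,\qquad (I+S)d=z-z'=(I+H(x))^{-1}(H(x)+S)z.$$

Now $\|m\|^2+\|d\|^2\le1$, while (10) gives $\|d\|^2+\|Sd\|^2=\|(I+S)d\|^2\le\mu^2$. Therefore

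$$\|z'\|\le1+\beta,\qquad \|d\|\,\|z'\|\le\|d\|\,\|m\|+\|Sd\|\,\|d\|\le\mu.$$

The same vectors $z,z',z^+$ form a sweep for $A$ with $f=-Ez'$. So (3) gives $\|z^+-e\|\le\theta\|z-e\|$, where $e=-A^{-1}Ez'$ has norm at most $\kappa$ by (6). Ptolemy's inequality yields

$$\|T_1\|\,\|z-e\|\le\|z^+-e\|+2\|e\|\,\|d\|\le\theta\|z-e\|+2\gamma\mu\|E\|.$$

As $\|z-e\|\ge1-\kappa$, we obtain $\|T_1\|\le\theta+2\Gamma\mu\|E\|$. Finally,

$$T(x)-T_1=-(I+S(x))^{-1}(QK+KT_1),\qquad Q=(I-H(x))(I+H(x))^{-1}.$$

Step 1 gives $\|Q\|\le1$. By (10), $\|T(x)\|\le\|T_1\|+2\Gamma\mu\|K\|\le\omega$.

*Step 4: the contraction.* For $\nu\ge2$, (9) shows that the first factor in (8) is at most

$$\omega^2+(1+\omega^2)(q-\omega)\le q-\omega(1-\omega)^2\le q.$$

For $\nu=1$ we have $\Phi_1(x,w)=w-B(x)^{-1}F(w)$. The identity

$$B^{-1}-B(x)^{-1}=B(x)^{-1}E(I+H)^{-1}+(I+S(x))^{-1}KB^{-1}$$

turns this into

$$\Phi_1(x,w)=Tw+B(x)^{-1}E(I+H)^{-1}Aw+(I+S(x))^{-1}K(I-T)w-B(x)^{-1}(F(w)-Aw).$$

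Here $\|B(x)^{-1}\|=\|(I-T(x))F'(x)^{-1}\|\le2\Gamma$. By (7), (9) and (10), $\|\Phi_1(x,w)\|\le(\omega+\Gamma\lambda)\|w\|\le q\|w\|$. □

**Theorem 3.1** *Let Assumption 3.1 hold in the Euclidean norm, with $r\le r_1$. For every $x_0\in\mathbb N(x_*,r)$ and all sequences $\{l_k\}$, $\{m_k\}$ of positive integers, the MN-HSS iteration is well defined and converges to $x_*$. Moreover,*

$$\|x_{k+1}-x_*\|\le q^2\|x_k-x_*\|,\qquad \limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\theta^{\,l_*+m_*}.$$

*If $r_2>0$, the last bound is at most $g(r_0;u)^2$. In particular, Theorem 3.1 of [7] holds.*

*Proof* Apply Lemmas 3.1 and 3.3 with $x=x_k$, first to $w=x_k$ and then to $w=y_k$. Both half-steps are defined and stay in the ball, and $\|x_{k+1}\|\le q\|y_k\|\le q^2\|x_k\|$.

Hence $x_k\to0$ and $\|T(x_k)\|\to\theta$. By the first inequality in (8), $\|x_{k+1}\|\le c_k\|x_k\|$ with $\limsup c_k\le\theta^{l_*+m_*}$, which gives the root estimate. Finally, if $r_2>0$, then $g(r_0;u)\ge2\beta\gamma q^u\ge\theta^u$. □

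## 4 Semilocal convergence theorem

We return to a general $\alpha>0$. Let $F$ be G-differentiable on $\mathbb N(x_0,r)\subset\mathbb D$.

**Assumption 4.1** *For positive constants $\beta,\gamma,\delta$,*

$$\max\{\|H(x_0)\|,\|S(x_0)\|\}\le\beta,\qquad\|F'(x_0)^{-1}\|\le\gamma,\qquad\|F(x_0)\|\le\delta.$$

*The maps $H(\cdot)$ and $S(\cdot)$ are Lipschitz on $\mathbb N(x_0,r)$, with constants of sum $L>0$. The tolerances in (4) are at most $\eta<1$, and*

$$\gamma^2\delta L\le\frac{(1-\eta)^2}{4(1+\eta)}.$$

Put $a=(1+\eta)\gamma L$, $b=1-\eta$ and $t_*=(b-\sqrt{b^2-4a\gamma\delta})/a$. When (A3) holds for $\theta=\|T(x_0)\|$, define $r_1$ as in Section 3.

Theorem 4.1 of [7] is printed with $r=\min\{r_1,t_*\}$, although its proof uses $t_*<r$. In that form it is false. Take $F(x)=x-1$ on $\mathbb D=\{|x|<1/2\}$, with $x_0=0$, $\alpha=3$, $\beta=\gamma=\delta=1$, $\theta=\eta=1/2$ and $L=1/24$. Since $r_1\to0$ as $\tau\to0$, the printed hypotheses hold for small $\tau$ and large counts. Yet $F$ has no zero in $\mathbb D$.

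We therefore assume $r\ge t_*$. The proof maintains one bound on the residual, in the spirit of the invariant regions of Ferreira and Svaiter [12]. The bound is expressed through the distance actually travelled, so no majorizing sequences are needed.

**Theorem 4.1** *Let Assumption 4.1 hold with $r\ge t_*$. Then any iterates satisfying (4) stay in $\mathbb N(x_0,t_*)$ and converge to a zero of $F$ in that ball. If also (A3) holds at $x_0$ and $t_*\le r_1$, then the HSS sweeps are defined at every $x_k$ and meet any positive tolerance in (4) after finitely many sweeps.*

*Proof* The quadratic $\psi(t)=\frac a2t^2-bt+(1+\eta)\gamma\delta$ is positive at $0$ and negative at $t_*$. It thus has a root $\bar t\in(0,t_*)$, and $\gamma L\bar t<at_*\le1$. For $0\le t\le\bar t$,

$$\psi(t)=(\bar t-t)\left(b-\tfrac a2(t+\bar t)\right)\le(\bar t-t)(1-\gamma Lt). \tag{11}$$

List $x_0,y_0,x_1,y_1,\dots$ as $z_0,z_1,\dots$, and set

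$$s_j=\|z_{j+1}-z_j\|,\qquad t_j=s_0+\dots+s_{j-1},\qquad f_j=(1+\eta)\gamma\|F(z_j)\|.$$

We claim that $t_j\le\bar t$ and $f_j\le\psi(t_j)$. This is clear for $j=0$. Suppose it holds for $j$, and let step $j$ use the Jacobian at $z_i$, where $i\in\{j-1,j\}$. By the Lipschitz condition and (4),

$$(1-\gamma Lt_i)s_j\le\gamma\|F'(z_i)(z_{j+1}-z_j)\|\le f_j. \tag{12}$$

With (11), this gives $s_j\le\bar t-t_j$, that is, $t_{j+1}\le\bar t$. The mean value inequality, (4), (12) and $b\gamma L\le a$ now give

$$\begin{aligned}f_{j+1}&\le f_j-bf_j+a(t_j-t_i)s_j+\tfrac a2s_j^2\\&\le\psi(t_j)-bs_j+at_js_j+\tfrac a2s_j^2=\psi(t_{j+1}).\end{aligned}$$

This proves the claim.

Hence $\sum s_j\le\bar t$, and $z_j$ converges to some $x_*\in\mathbb N(x_0,t_*)$. By (4), $b\|F(z_j)\|\le(2\beta+L\bar t)s_j\to0$, so $F(x_*)=0$. For the last assertion, Lemma 3.1 with $A=F'(x_0)$ and radius $t_*$ shows that $B(x_k)$ is invertible and $\|T(x_k)\|\le q<1$. □

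## 5 Global convergence theorem

Let $F$ be continuously differentiable on the open set $\mathbb D$. The global method of [7] accepts steps that satisfy (4) and, for a fixed $\sigma\in(0,1)$,

$$\|F(y_k)\|\le[1-\sigma(1-\eta_k)]\|F(x_k)\|,\qquad \|F(x_{k+1})\|\le[1-\sigma(1-\tilde\eta_k)]\|F(y_k)\|. \tag{13}$$

The next result is [7, Theorem 5.2]. Its first part is proved as in Eisenstat and Walker [13]. For the second part we use the standard argument for isolated limit points; compare Ostrowski [14].

**Theorem 5.1** *Let infinite sequences $\{x_k\},\{y_k\}\subset\mathbb D$ satisfy (4) and (13), with $\sum_k(2-\eta_k-\tilde\eta_k)=\infty$. Then $F(x_k)\to0$. If $\{x_k\}$ has a limit point $x_*\in\mathbb D$ with $F'(x_*)$ invertible, then $F(x_*)=0$ and $x_k\to x_*$.*

*Proof* By (13),

$$\|F(x_k)\|\le\|F(x_0)\|\exp\Bigl(-\sigma\sum_{j<k}(2-\eta_j-\tilde\eta_j)\Bigr)\to0.$$

Thus $F(x_*)=0$. For every sufficiently small $\rho>0$, the closed ball of radius $2\rho$ about $x_*$ lies in $\mathbb D$ and contains no other zero, and $\|F'(x)^{-1}\|$ has a bound $M$ there.

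For all large $k$, we have $4M\|F(x_k)\|<\rho$, and $x_k$ avoids the compact shell $\rho\le\|x-x_*\|\le2\rho$, on which $\|F\|$ has a positive minimum. If such an $x_k$ lies in $\mathbb N(x_*,\rho)$, then (4) and (13) give

$$\|x_{k+1}-x_k\|\le2M\bigl(\|F(x_k)\|+\|F(y_k)\|\bigr)<\rho.$$

This step is too short to cross the shell, so $x_{k+1}\in\mathbb N(x_*,\rho)$. Since $x_*$ is a limit point, the sequence eventually stays in $\mathbb N(x_*,\rho)$. As $\rho$ is arbitrarily small, $x_k\to x_*$. □

## 6 Conclusions

When all inner counts are large enough, local convergence of the MN-HSS method follows from two applications of the identity (3). In the Euclidean norm, Assumption 3.1 and $r\le r_1$ alone make every half-step contract the error by the factor $(1+\tau)\theta$. The local theorem of Wu and Chen therefore holds as stated, and its second radius and its lower bound on the counts can be removed. Their semilocal theorem, with the corrected radius, follows from one inequality in the path length, and their global theorem follows from the isolation of a regular zero. The algorithm is unchanged, so we refer to [7] for numerical examples.
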